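# On the Optimal Size of Distilled Sets under Gaussian Input Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Maalouf et al. bound the size of a distilled set for kernel ridge regression (KRR) by $O(d_\lambda\log d_\lambda)$, where $d_\lambda$ is the number of effective degrees of freedom. They leave open the true trade-off between size and error. We determine this trade-off for the Gaussian kernel on a Gaussian cluster of any dimension and covariance. It is given by the tail of an explicit random variable $\Theta$: about $e^t$ points are necessary and sufficient for loss $\Pr(\Theta>t)$. The lower bound allows arbitrary synthetic points and labels, and it extends to every data distribution whose inputs carry independent Gaussian noise.

On the high-dimensional version of their two-cluster benchmark, the optimal size is $d_\lambda^{\gamma+o(1)}$. We give $\gamma$ in closed form, and it takes every value in $(0,1)$ as the cluster width varies. Rescaling each noise vector to a common length changes $d_\lambda$ by a factor $1+o(1)$, yet reduces the size needed to a constant.

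## 1 Introduction

Dataset distillation [2, 3] replaces a training set by a small synthetic one from which an equally good predictor can be learned. Maalouf, Tukan, Loo, Hasani, Lechner and Rus [1] gave a guarantee for KRR with shift-invariant kernels. It states that $O(d_\lambda\log d_\lambda)$ points suffice for a training loss of twice that of KRR plus $12\lambda$. They ask what makes one dataset easier to distill than another, and they list the trade-off between size and error as future work. One of their test cases consists of two Gaussian clusters labelled $\pm1$, with the Gaussian kernel.

The usual lower-bound arguments do not apply to this example. Spectral arguments concern point sets that must serve many labelings, whereas a distilled set serves one. Parameter counting needs a large family of targets, whereas here the target is constant on each cluster. Synthetic points may also lie anywhere, and their labels may be huge and nearly cancel.

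The difficulty of the example has a different source. Every Gaussian translate is $e^{-|x|^2/2}$ times the exponential of an affine function. To predict a constant, a distilled set must undo the factor $e^{-|x|^2/2}$, which fluctuates across a Gaussian cluster. We compute what this costs.

**The size–error trade-off is the tail of one explicit random variable.** In Section 4 we associate a random variable $\Theta$ with the noise covariance. On a Gaussian cluster, every distilled set of size $m$ has loss at least $\Pr(\Theta>t)-4\sqrt{me^{-t}}$. Conversely, $O_\delta\big((1+t+\mathbb E\Theta)e^t\big)$ points achieve loss $\Pr(\Theta>t)+\delta$. The constants depend on neither the dimension nor the covariance. See Theorem 4, which also covers general labels and finite samples.

**On two clusters, the optimal size is an explicit power of $d_\lambda$.** In Section 5 we show that it is $d_\lambda^{\gamma+o(1)}$ as the dimension grows. When the cluster standard deviation equals the kernel lengthscale, $\gamma\approx0.58$. Below this threshold, no distilled set does noticeably better than predicting zero. So the bound of [1] improves by a polynomial factor at every cluster width, but no exponent below $1$ works for all widths. A nearly identical dataset, with the same labels and asymptotically the same $d_\lambda$, needs only a constant number of points. See Theorem 11.

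## 2 Related work

**Theory of dataset distillation.** Izzo and Zou [4] show that exact recovery in kernel regression can require as many points as the original data. Chen, Huang and Weng [5] show that one point per class suffices for surjective feature maps, a class that excludes the Gaussian kernel. Kinoshita, Nishikawa and Toyoizumi [6] analyze distillation for gradient-based learning of tasks with low-dimensional structure. We know of no earlier matching bounds, at constant error, for distilling Gaussian clusters.

**Nyström methods and inducing points.** Upper bounds in terms of degrees of freedom go back to [7, 8]. Burt, Rasmussen and van der Wilk [9] prove lower bounds on the number of inducing points. These concern the approximation of a whole Gaussian process posterior, and do not constrain a set built for a single predictor.

**Lower bounds for quadrature.** Our lower bound starts from the Schur product technique of Vybíral [10] and Hinrichs, Krieg, Novak and Vybíral [11], which compares the trace and the Frobenius norm of a low-rank matrix. Applied directly, it gives our bound with $\Theta$ replaced by its minimum value. For unit variance this is a rate of $0.144$ per coordinate, whereas the true rate is $0.375$. Gaussian kernel quadrature is studied in [12, 13], mainly through convergence in fixed dimension and tractability. Our Hermite coordinates are of the kind used in [13]. See also Remark 10.

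**Coherent states.** In quantum optics, the functions $c_a$ below are coherent states and our constant target is a squeezed vacuum. The map $T$ in our proof is a beam splitter, whose relation to rank is due to Vogel and Sperling [14]. Marshall and Anand [15] realize polynomials as limits of few coherent states. Cottier and Chabaud [16] prove Hankel-matrix lower bounds for one mode, including squeezed states, and raise the multimode extension as a question. Reardon-Smith [17] proves exponential lower bounds for Fock states.

We also use Maurey's sampling argument (see [18]), and our statement follows the pattern of information-spectrum bounds [19].

**Goal.** We seek lower and upper bounds that meet. This takes three further steps: a spectral truncation of the dual certificate, a random phase construction that attains the resulting bound with real points, and a version of the rank argument that survives finite sampling.

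## 3 Background

**Notations.** We write $|x|$ for the Euclidean norm and $a\cdot x=\sum_r a_rx_r$, without conjugation. For $j\in\mathbb N_0^d$ we put $a^j=\prod_r a_r^{j_r}$ and $j!=\prod_r j_r!$. The operator and Frobenius (Hilbert–Schmidt) norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Kernel ridge regression and distilled sets

Let $k(x,x')=e^{-|x-x'|^2/2}$, with reproducing kernel Hilbert space $\mathcal H$. A lengthscale $l$ is handled by dividing the inputs by $l$. For data $(x_i,y_i)_{i\le n}$ with kernel matrix $\mathbf K$, put
$$\widehat{\mathcal L}(g)=\frac1n\sum_{i=1}^n(y_i-g(x_i))^2,\qquad d_\lambda=\operatorname{Tr}\big(\mathbf K(\mathbf K+n\lambda\mathbf I_n)^{-1}\big).$$
The KRR predictor $f_\lambda$ minimizes $\widehat{\mathcal L}(f)+\lambda\|f\|_{\mathcal H}^2$.

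The guarantee of [1] assumes $n\lambda\le\|\mathbf K\|_{\rm op}$ and $\|f_\lambda\|_{\mathcal H}\le1$. Their experiments enforce the second condition by rescaling the labels. On the original scale, their bound on the training loss is
$$U=2\widehat{\mathcal L}(f_\lambda)+12\lambda\|f_\lambda\|^2_{\mathcal H}.\tag{1}$$

For $m\ge1$, let $\mathcal G_m$ be the set of functions $\sum_{i\le m}w_ik(s_i,\cdot)$ with arbitrary real centers and weights. KRR on $m$ points returns an element of $\mathcal G_m$. Conversely, KRR on distinct centers $\mathbf S$ with labels $(\mathbf K_{\mathbf S}+m\lambda\mathbf I_m)w$ returns the weights $w$. **The predictors of distilled sets of size at most $m$ are therefore exactly the elements of $\mathcal G_m$.**

We use two elementary properties of these classes.

- The kernel factorizes over orthogonal subspaces. Hence restricting an element of $\mathcal G_m$ to an affine subspace gives an element of $\mathcal G_m$ there. Likewise, a product of elements of $\mathcal G_m$ and $\mathcal G_{m'}$ in complementary orthogonal variables lies in $\mathcal G_{mm'}$.
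- For any probability measure $P$, the translates of $k$ span a dense subspace of $L_2(P)$. Indeed, if $f$ is orthogonal to all of them, then the Fourier transform of $f\,dP$ vanishes. It follows that the integral operator of $k$ on $L_2(P)$ is injective.

**Assumption 1.** The data are independent copies of $(x,y)$, where $x=u+z$ and:

- (I) $(u,y)$ has an arbitrary distribution on $\mathbb R^D\times[-1,1]$;
- (II) $z\sim\mathcal N(0,\Sigma)$ is independent of $(u,y)$, and the nonzero eigenvalues of $\Sigma$ are $\beta_1,\dots,\beta_d$, with $d\ge1$.

We write $\mathcal L(g)=\mathbb E(y-g(x))^2$, $\bar y=\mathbb E[y\mid u]$ and $\mathcal L_*=\mathbb E(y-\bar y)^2$.

**What the assumption covers.** A single cluster is the case $u=0$, $y=1$. Gaussian mixtures with a common covariance correspond to discrete $u$. Appending irrelevant Gaussian coordinates to any dataset corresponds to $u\perp\operatorname{range}(\Sigma)$.

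To pass from $\mathcal L$ to $\widehat{\mathcal L}$ we use the following known result.

**Theorem 2** (Karpinski–Macintyre [20], in the form of [21, Theorem 8.14], with the VC inequality). *Consider a class of sets indexed by $P$ real parameters. Suppose membership can be decided by at most $B$ arithmetic operations, comparisons and evaluations of $\exp$. Then the class has VC dimension at most $CP^2B^2$. Consequently, for $n$ independent samples, with probability at least $1-\eta$ the empirical and true probabilities of every set in the class differ by at most $C\big(PB+\sqrt{\log(2/\eta)}\big)/\sqrt n$.*

### 3.2 The cost variable and a Hermite basis

Identify $\operatorname{range}(\Sigma)$ with $\mathbb R^d$, so that $z$ has law $\mu=\mathcal N(0,\operatorname{diag}(\beta_r))$. From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$ or $L_2(\mu\otimes\mu)$. Define
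$$\rho_r=\frac{\beta_r}{1+\beta_r},\qquad \nu_r=\frac{\rho_r^2}{1-\rho_r^2}=\frac{\beta_r^2}{1+2\beta_r},\qquad \Delta=\prod_r(1+\beta_r).$$
For $j\in\mathbb N_0^d$, define
$$\theta(j)=\sum_{r=1}^d\Big(\frac12\log\frac1{1-\rho_r^2}+2j_r\log\frac1{\rho_r}\Big),\qquad \chi_j=\prod_{r=1}^d2^{-j_r}\binom{2j_r}{j_r}^{1/2}.$$

Since $\sum_i\binom{2i}{i}(q/4)^i=(1-q)^{-1/2}$, the formula $\Pr(N=j)=\chi_j^2e^{-\theta(j)}$ defines a random multi-index $N$. Its coordinates are independent negative binomial variables of shape $1/2$, with mean $\nu_r/2$ and variance $\nu_r(1+\nu_r)/2$. The **cost variable** and its mean are
$$\Theta=\theta(N),\qquad H=\mathbb E\Theta=\sum_r\Big(\frac12\log(1+\nu_r)+\nu_r\log\frac1{\rho_r}\Big).\tag{2}$$

Put $\tilde x_r=x_r\sqrt{2+1/\beta_r}$ and $\kappa=\prod_r(1+2\beta_r)^{1/4}$. With $\mathrm{He}_i$ the probabilists' Hermite polynomials, let
$$\varphi_j(x)=\kappa\,e^{-|x|^2/2}\prod_r\frac{\mathrm{He}_{j_r}(\tilde x_r)}{\sqrt{j_r!}}.$$
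Under the probability measure $\varphi_0^2\,d\mu$, the vector $\tilde x$ is standard normal. Hence $(\varphi_j)$ is an orthonormal basis of $L_2(\mu)$. For $a\in\mathbb C^d$, the Hermite generating function gives
$$\Gamma_a(x):=\sum_j\frac{a^j}{\sqrt{j!}}\varphi_j(x)=\kappa\exp\Big(-\frac{|x|^2}2+a\cdot\tilde x-\frac{a\cdot a}2\Big).\tag{3}$$
Thus $c_a:=e^{-|a|^2/2}\Gamma_a$ has norm one. Up to positive factors, the functions $c_a$ with $a$ real are exactly the translates of $k$.

**Lemma 3.** *We have*
$$1=\sum_je^{-\theta(j)/2}\chi_j\,\varphi_{2j},\tag{4}$$
$$\sum_j\rho^j\varphi_j(x)\varphi_j(x')=\Delta\prod_r e^{-(1+\beta_r)(x_r-x_r')^2/2}.\tag{5}$$

*Proof.* Both identities factorize, so let $d=1$. A Gaussian integral gives
$$\langle\Gamma_a,1\rangle=\kappa(1+\beta)^{-1/2}\exp\Big(\frac{a^2}2\Big(\frac{1+2\beta}{1+\beta}-1\Big)\Big)=(1-\rho^2)^{1/4}e^{\rho a^2/2}.$$
Comparing powers of $a$ with (3) yields (4).

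Mehler's formula states that
$$\sum_j\frac{\rho^j}{j!}\mathrm{He}_j(\tilde x)\mathrm{He}_j(\tilde x')=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho\tilde x\tilde x'-\rho^2(\tilde x^2+\tilde x'^2)}{2(1-\rho^2)}.$$
The exponent equals $(1+\beta)xx'-\beta(x^2+x'^2)/2$, and $\kappa^2/\sqrt{1-\rho^2}=1+\beta$. This gives (5). ∎

## 4 Main result: on the optimal size of distilled sets

We show that the best loss attainable with about $e^t$ points is
$$\mathcal R(t)=\mathcal L_*+\mathbb E[\bar y^2]\,\Pr(\Theta>t).$$
As $t$ grows, this falls from $\mathbb Ey^2$, the loss of the zero predictor, to $\mathcal L_*$.

Let $m_0(\delta)$ be the least $m$ for which some $g_0\in\mathcal G_m$ has $\mathbb E(\bar y-g_0(u))^2\le\delta$. This is the distilled size of the noiseless problem. It is finite and does not depend on $\Sigma$. For a single cluster it equals $1$.

**Theorem 4** (The size–error trade-off). *Under Assumption 1, the following hold for every $t\ge0$ and $\delta,\eta\in(0,1)$.*

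*(i) For every $m$ and every $g\in\mathcal G_m$,*
$$\mathcal L(g)\ge\mathcal R(t)-4\sqrt{me^{-t}}.$$

*(ii) If $n\ge C(D\Delta e^t)^{12}\log(2/\eta)$, then with probability at least $1-\eta$, simultaneously for every $m$ and every $g\in\mathcal G_m$,*
$$\widehat{\mathcal L}(g)\ge\mathcal R(t)-11\sqrt{me^{-t}}.$$

*(iii) If $u\perp\operatorname{range}(\Sigma)$ almost surely, then there is $g\in\mathcal G_m$, not depending on the sample, with*
$$m\le C\,m_0(\delta)\,\delta^{-3}\big(H+t+\log(2/\delta)\big)\,e^t\qquad\text{and}\qquad \mathbb E\widehat{\mathcal L}(g)=\mathcal L(g)\le\mathcal R(t)+2\delta.$$

*Proof.* Write $p=\Pr(\Theta>t)$, and keep only the terms of (4) with cost above $t$:
$$\psi=\sum_{\theta(j)>t}e^{-\theta(j)/2}\chi_j\varphi_{2j}.$$
Then $\langle\psi,1\rangle=\|\psi\|^2=p$. For every $c\in[-1,1]$ and $f\in L_2(\mu)$, expanding $\|c-f-c\psi\|^2\ge0$ gives
$$\|c-f\|^2\ge2\langle c\psi,c-f\rangle-c^2p\ge c^2p-2|\langle\psi,f\rangle|.\tag{6}$$
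For a bounded function $g$ on $\mathbb R^D$, put $g_u(z)=g(u+z)$. By independence,
$$\mathcal L(g)=\mathcal L_*+\mathbb E_u\|\bar y-g_u\|^2.\tag{7}$$
If $g\in\mathcal G_m$, then each $g_u$ belongs to $\mathcal G_m$ on $\mathbb R^d$.

**Proof of (i).** We show that a short sum of Gaussians is nearly orthogonal to $\psi$, however its terms cancel.

**Lemma 5.** *Every $g\in\mathcal G_m$ on $\mathbb R^d$ satisfies $|\langle\psi,g\rangle|\le\sqrt{me^{-t}}\,\|g\|$.*

*Proof.* For $f\in L_2(\mu)$, define
$$Tf(x,x')=f\Big(\frac{x+x'}{\sqrt2}\Big)\,\varphi_0\Big(\frac{x-x'}{\sqrt2}\Big).$$
If $x,x'$ are independent with law $\mu$, then so are $(x\pm x')/\sqrt2$. Hence $\|Tf\|=\|f\|$. By (3),
$$T\Gamma_a=\Gamma_{a/\sqrt2}\otimes\Gamma_{a/\sqrt2}.$$
So the kernel $Tg$ has rank at most $m$ whenever $g\in\mathcal G_m$. Moreover, for real $a$,
$$\langle T\Gamma_a,\varphi_j\otimes\varphi_j\rangle=\frac{(a/\sqrt2)^{2j}}{j!}=\chi_j\langle\Gamma_a,\varphi_{2j}\rangle.$$
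By density, $\langle Tf,\varphi_j\otimes\varphi_j\rangle=\chi_j\langle f,\varphi_{2j}\rangle$ for all $f\in L_2(\mu)$. Therefore
$$\langle\psi,f\rangle=\langle A,Tf\rangle,\qquad\text{where}\quad A=\sum_{\theta(j)>t}e^{-\theta(j)/2}\,\varphi_j\otimes\varphi_j.\tag{8}$$

The kernel $A$ is Hilbert–Schmidt because $\sum_je^{-\theta(j)}<\infty$, and $\|A\|_{\rm op}\le e^{-t/2}$. An operator of rank at most $m$ has nuclear norm at most $\sqrt m$ times its Hilbert–Schmidt norm. Thus $|\langle A,Tg\rangle|\le e^{-t/2}\sqrt m\,\|g\|$. ∎

If $\|c-g\|\le1$, then $\|g\|\le2$, and (6) gives $\|c-g\|^2\ge c^2p-4\sqrt{me^{-t}}$. If $\|c-g\|>1$, this inequality is trivial. Substituting into (7) proves (i).

**Proof of (ii).** A predictor could fit the sample and be enormous on a rare set that the sample misses, so (i) does not suffice. We prove that the bound survives clipping. Let $M=8\Delta^3e^{3t/2}$, and write $[g]$ for $g$ clipped to $[-M,M]$.

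**Lemma 6.** *For every $g\in\mathcal G_m$ on $\mathbb R^d$ and every $c\in[-1,1]$,*
$$\|c-[g]\|^2\ge c^2p-10\sqrt{me^{-t}}.$$

*Proof.* As before, we may assume $\|[g]\|\le2$. Then $\mu(g\ne[g])\le4/M^2$. Clipping destroys the low rank of $Tg$, but it rarely affects a random submatrix of moderate size.

Let $q=\lceil\Delta^2e^t\rceil\le2\Delta^2e^t$. Draw $v_1,\dots,v_q,v_1',\dots,v_q'$ independently from $\mu$, and form the $q\times q$ matrices
$$\mathbf A_{ii'}=\frac1qA(v_i,v'_{i'}),\qquad \mathbf T_{ii'}=\frac1q\,(T[g])(v_i,v'_{i'}).$$
By (8), $\mathbb E\operatorname{Tr}(\mathbf A^\top\mathbf T)=\langle\psi,[g]\rangle$. Also $\mathbb E\|\mathbf T\|_F^2=\|[g]\|^2\le4$.

We next bound $\mathbf A$. Write $A(v,v')=\langle F(v),F(v')\rangle_{\ell_2}$, where
$$F(v)=\big(e^{-\theta(j)/4}\varphi_j(v)\big)_{\theta(j)>t}.$$
Since $e^{-\theta(j)/2}\le\rho^j$, identity (5) gives $\|F(v)\|_{\ell_2}^2\le\Delta$ for every $v$. In particular, $\|\mathbf A\|_F\le\Delta$.

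Let $S=q^{-1}\sum_iF(v_i)\otimes F(v_i)$, and define $S'$ likewise from the $v_i'$. Then $\|\mathbb ES\|_{\rm op}\le e^{-t/2}$ and $\mathbb E\|S-\mathbb ES\|_F^2\le\Delta^2/q\le e^{-t}$. So $\mathbb E\|S\|_{\rm op}\le2e^{-t/2}$. Since $\|\mathbf A\|_{\rm op}^2\le\|S\|_{\rm op}\|S'\|_{\rm op}$ and $S,S'$ are independent,
$$\mathbb E\|\mathbf A\|_{\rm op}^2\le4e^{-t}.$$

Let $\mathcal B$ be the event that $g\neq[g]$ at one of the $q^2$ points $(v_i+v'_{i'})/\sqrt2$. Each has law $\mu$, so $\Pr(\mathcal B)\le4q^2/M^2$. Outside $\mathcal B$, the matrix $\mathbf T$ has rank at most $m$. Hence, always,
$$|\operatorname{Tr}(\mathbf A^\top\mathbf T)|\le\big(\sqrt m\,\|\mathbf A\|_{\rm op}+\Delta\mathbf 1_{\mathcal B}\big)\|\mathbf T\|_F.$$
Taking expectations and applying Cauchy–Schwarz,
$$|\langle\psi,[g]\rangle|\le4\sqrt{me^{-t}}+\frac{4\Delta q}M\le5\sqrt{me^{-t}}.$$
The lemma follows from (6). ∎

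By (7) and Lemma 6, every $g\in\mathcal G_m$ on $\mathbb R^D$ satisfies $\mathcal L([g])\ge\mathcal R(t)-10\sqrt{me^{-t}}$. Since $|y|\le1\le M$, we also have $\widehat{\mathcal L}(g)\ge\widehat{\mathcal L}([g])$.

As $\mathcal R(t)\le1$, claim (ii) is trivial for $m>e^t$. So consider the sets
$$\{(x,y):(y-[g](x))^2>s\},\qquad g\in\mathcal G_{\lfloor e^t\rfloor},\quad s\in[0,4M^2].$$
They are described by $O(De^t)$ parameters and decided by $O(De^t)$ operations. Apply Theorem 2 and integrate over $s$. With probability at least $1-\eta$,
$$\sup_g\big|\widehat{\mathcal L}([g])-\mathcal L([g])\big|\le CM^2D^2e^{2t}\sqrt{\frac{\log(2/\eta)}n}\le C\Delta^6D^2e^{5t}\sqrt{\frac{\log(2/\eta)}n}.$$
For the stated $n$, this is at most $e^{-t/2}\le\sqrt{me^{-t}}$. This proves (ii).

**Proof of (iii).** We first approximate the constant $1$ by an average of functions $c_a$ with complex $a$. We then replace each of them by a few collinear real points, using the following lemma.

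**Lemma 7.** *Let $a=\alpha+\mathrm i\zeta$ with $\alpha,\zeta\in\mathbb R^d$, let $\vartheta\in\mathbb R$, and let $L\ge15|\zeta|^2$ be a positive integer. Then*
$$\inf_{g\in\mathcal G_L}\big\|\operatorname{Re}(e^{\mathrm i\vartheta}c_a)-g\big\|\le e^{-L/2}.$$

*Proof.* By (3), $c_a=c_\alpha\,e^{\mathrm i\zeta\cdot(\tilde x-\alpha)}$. So the function to be approximated is $c_\alpha\cos(Z+\vartheta')$, where $Z=\zeta\cdot(\tilde x-2\alpha)$ and $\vartheta'$ is a constant. Under the probability measure $c_\alpha^2\,d\mu$ we have $\tilde x\sim\mathcal N(2\alpha,\mathbf I_d)$, and hence $Z\sim\mathcal N(0,|\zeta|^2)$.

Let $P$ be the Taylor polynomial of $\cos(\cdot+\vartheta')$ at $0$ of order $L-1$. The remainder is at most $|Z|^L/L!$ in absolute value. Since $2e^2<15$,
$$\big\|c_\alpha\big(\cos(Z+\vartheta')-P(Z)\big)\big\|^2\le\frac{|\zeta|^{2L}(2L-1)!!}{(L!)^2}\le\frac{(2|\zeta|^2)^L}{L!}\le\Big(\frac{2e|\zeta|^2}L\Big)^L\le e^{-L}.$$

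For $0<s\le1$, the function $c_\alpha P\big((e^{sZ}-1)/s\big)$ is a linear combination of the functions $c_\alpha e^{\ell sZ}$ with $0\le\ell<L$. Each is a multiple of a real translate of $k$, so the combination lies in $\mathcal G_L$. As $s\to0$, it tends to $c_\alpha P(Z)$ in $L_2(\mu)$ by dominated convergence, using $|e^{sZ}-1|/s\le|Z|e^{|Z|}$. ∎

**Lemma 8.** *There is $g_1\in\mathcal G_m$ on $\mathbb R^d$ with*
$$m\le C\delta^{-3}\big(H+t+\log(2/\delta)\big)e^t\qquad\text{and}\qquad\|1-g_1\|^2\le p+\delta.$$

*Proof.* Put $\delta_1=\delta/15$ and $s=t+\log(1/\delta_1)$. Draw $\xi\sim\mathcal N(0,\operatorname{diag}(\nu_r))$. Independently, draw $\omega\in\mathbb R$ with density $\operatorname{sech}(\pi\omega)$. Its characteristic function is $\mathbb Ee^{\mathrm i\omega v}=\operatorname{sech}(v/2)$, so $\mathbb E\omega^2=1/4$. Define
$$a_r=\xi_r\,e^{\mathrm i\omega\log(1/\rho_r)},\qquad W=\frac{e^{s/2}}2\operatorname{Re}\big(e^{\mathrm i\omega(\theta(0)-s)}c_a\big).$$
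The random function $W$ always satisfies $\|W\|\le e^{s/2}/2$.

*The mean of $W$.* By (3), the coefficient of $\varphi_j$ in $c_a$ is $e^{-|\xi|^2/2}a^j/\sqrt{j!}$. Its average over $\xi$ vanishes if $j$ has an odd entry. For even indices, we have $a^{2j}=\xi^{2j}e^{\mathrm i\omega(\theta(j)-\theta(0))}$ and
$$\mathbb E\,\frac{e^{-|\xi|^2/2}\,\xi^{2j}}{\sqrt{(2j)!}}=\prod_r\frac1{\sqrt{1+\nu_r}}\Big(\frac{\nu_r}{1+\nu_r}\Big)^{j_r}\frac{(2j_r-1)!!}{\sqrt{(2j_r)!}}=e^{-\theta(j)}\chi_j.$$
Averaging over $\omega$ as well gives
$$\mathbb EW=\sum_j\frac{e^{s/2}}2\operatorname{sech}\Big(\frac{\theta(j)-s}2\Big)e^{-\theta(j)}\chi_j\varphi_{2j}=\sum_j\frac{e^{-\theta(j)/2}\chi_j}{1+e^{\theta(j)-s}}\,\varphi_{2j}.$$
This is the expansion (4) with a smooth cutoff at $\theta(j)=s$. Consequently,
$$\|1-\mathbb EW\|^2=\mathbb E\big(1+e^{s-\Theta}\big)^{-2}\le p+\delta_1^2.\tag{9}$$

*The number of real points per sample.* Let $L=\lceil15|\operatorname{Im}a|^2+s+2\log(1/\delta_1)\rceil$. By Lemma 7, the distance from $W$ to $\mathcal G_L$ is at most $\delta_1/2$. So some element of $\mathcal G_L$ lies within $\delta_1$ of $W$. Using $\sin^2v\le|v|$, $\mathbb E|\omega|\le1/2$ and (2),
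$$\mathbb E|\operatorname{Im}a|^2=\sum_r\nu_r\,\mathbb E\sin^2\Big(\omega\log\frac1{\rho_r}\Big)\le\frac12\sum_r\nu_r\log\frac1{\rho_r}\le\frac H2.$$
Hence $\mathbb EL\le C(H+t+\log(2/\delta))$.

*Sampling.* Take $R=\lceil e^s/\delta_1^2\rceil\le2e^t/\delta_1^3$ independent copies $(W_i,L_i)$, and let $\overline W$ be the average of the $W_i$. Then $\mathbb E\|\overline W-\mathbb EW\|^2\le\delta_1^2/4$. By Markov's inequality, the events
$$\|\overline W-\mathbb EW\|\le\delta_1\qquad\text{and}\qquad\sum_iL_i\le2R\,\mathbb EL$$
have probabilities at least $3/4$ and $1/2$.

Fix an outcome in both events, and replace each $W_i$ by its approximant in $\mathcal G_{L_i}$. The resulting average $g_1$ has at most $2R\,\mathbb EL$ centers. By (9), $\|1-g_1\|\le\sqrt p+3\delta_1$. So $\|1-g_1\|^2\le p+15\delta_1=p+\delta$. ∎

To finish, rescale $g_1$ to be the orthogonal projection of $1$ onto its span. Then $\ell:=\|1-g_1\|^2\le p+\delta$ and $\langle1,g_1\rangle=\|g_1\|^2=1-\ell$. Take $g_0$ as in the definition of $m_0(\delta)$, restricted to $\operatorname{range}(\Sigma)^\perp$, and set $g(u+z)=g_0(u)g_1(z)$. This function has the stated number of centers. By (7),
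$$\mathcal L(g)-\mathcal L_*=\ell\,\mathbb E\bar y^2+(1-\ell)\,\mathbb E(\bar y-g_0(u))^2\le p\,\mathbb E\bar y^2+2\delta.$$
This proves (iii) and completes the proof of Theorem 4. ∎

## 5 Case studies

We now evaluate Theorem 4 on one cluster, and then on the two-cluster dataset of [1]. For $\beta>0$, put
$$G(\beta)=\frac{\beta^2}{1+2\beta}\log\Big(1+\frac1\beta\Big),\qquad h(\beta)=\log\frac{1+\beta}{\sqrt{1+2\beta}}+G(\beta).$$
If all the $\beta_r$ equal $\beta$, then $\Theta$ is a sum of $d$ independent, identically distributed terms. Each has mean $h(\beta)$ and variance
$$V(\beta)=\frac{2\beta^2(1+\beta)^2}{(1+2\beta)^2}\log^2\Big(1+\frac1\beta\Big).$$

### 5.1 One Gaussian cluster

**Corollary 9.** *Let $x\sim\mathcal N(0,\beta\mathbf I_d)$ and $y=1$. Fix $\varepsilon\in(0,1)$, and let $m^*$ be the least size of a distilled set with $\mathcal L\le\varepsilon$. The following hold as $d\to\infty$.*

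*(i) If $\beta$ is fixed and $\Phi$ is the standard normal distribution function, then*
$$\log m^*=d\,h(\beta)+\sqrt{d\,V(\beta)}\;\Phi^{-1}(1-\varepsilon)+O(\log d).$$

*(ii) Let $\beta=c/\sqrt d$ with $c>0$ fixed, and let $\Pi$ be Poisson with mean $c^2/2$. If $\ell\ge1$ is an integer with $\Pr(\Pi>\ell)<\varepsilon<\Pr(\Pi\ge\ell)$, then*
$$\Omega(d^\ell)\le m^*\le O(d^\ell\log d).$$

*Proof.* Here $\mathcal R(t)=\Pr(\Theta>t)$ and $m_0=1$.

(i) Let $t^*$ be the sum of the first two terms on the right. By the Berry–Esseen theorem, there is a constant $c_1=c_1(\beta,\varepsilon)$ such that, for large $d$,
$$\mathcal R(t^*-c_1)\ge\varepsilon+2d^{-1/2},\qquad \mathcal R(t^*+c_1)\le\varepsilon-2d^{-1/2}.$$
Theorem 4(i) gives $m^*\ge e^{t^*-c_1}/(4d)$. Theorem 4(iii) with $\delta=d^{-1/2}$ gives $m^*=O(d^{5/2}e^{t^*})$.

(ii) The negative binomial variable $\sum_rN_r$ converges in law to $\Pi$. Also $\theta(0)=O(1)$, $2\log(1/\rho)=\log d+O(1)$ and $H=O(\log d)$. Put
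$$t^*=\theta(0)+2\ell\log(1/\rho)=\ell\log d+O(1).$$
Then $\mathcal R(t^*-1)\to\Pr(\Pi\ge\ell)$ and $\mathcal R(t^*)\to\Pr(\Pi>\ell)$. Apply Theorem 4(i) at $t^*-1$, and Theorem 4(iii) at $t^*$ with a small fixed $\delta$. ∎

**Remark 10** (Quadrature). For real $\alpha,\alpha'$, the computations of Section 3.2 give $\langle c_\alpha,c_{\alpha'}\rangle=k(\alpha,\alpha')$ and $\langle1,c_\alpha\rangle=\kappa\,\mathbb Ek(\alpha,z)$. The kernel mean of $\mu$ has $\mathcal H$-norm $1/\kappa$. So $\inf_{g\in\mathcal G_m}\|1-g\|$ equals the smallest normalized worst-case error of an $m$-point quadrature rule for $\mu$ on $\mathcal H$ (compare the transference theorem of [13]). Corollary 9 therefore also counts the nodes needed, with arbitrary weights, for normalized error $\sqrt\varepsilon$.

### 5.2 Two Gaussian clusters

Fix a distribution of $(u,y)$ on $\mathbb R^{d_0}\times\{\pm1\}$ in which $y$ is a function of $u$. Let $x=(u,z)$, with $z\sim\mathcal N(0,\beta\mathbf I_d)$ independent of $(u,y)$.

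The two-cluster dataset of [1, Section 5.2] has this form. There $u$ is the clipped first coordinate, $y=\operatorname{sign}u$, $d=1$ and $\beta=\sigma_x^2/l^2$. We fix $\beta$ and let $d$ grow.

Let $b>0$ solve $b(1+b)=\beta$, and define
$$\Lambda(\beta)=\log(1+b)+G(b),\qquad \gamma(\beta)=\frac{h(\beta)}{\Lambda(\beta)}.$$

A needlessly small $\lambda$ would inflate $d_\lambda$. We therefore take the largest $\lambda$ at which the population KRR objective
$$Q(\lambda)=\min_{f\in\mathcal H}\big(\mathcal L(f)+\lambda\|f\|_{\mathcal H}^2\big)$$
meets a prescribed level.

**Theorem 11** (The exact exponent). *The function $\gamma$ is continuous and maps $(0,\infty)$ onto $(0,1)$. Fix $\beta>0$ and $\varepsilon\in(0,1/12)$. Let $\lambda$ be the unique solution of $Q(\lambda)=\varepsilon$, and let $n\ge\lambda^{-40}$. Then the following hold with probability tending to $1$ as $d\to\infty$.*

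*(i) We have $d_\lambda=(1-o(1))/\lambda=e^{d\Lambda(\beta)+O(\sqrt d)}$. Moreover, $n\lambda\le\|\mathbf K\|_{\rm op}$, and the bound (1) satisfies $2\varepsilon-o(1)\le U\le12\varepsilon+o(1)$.*

*(ii) Fix $\tau>0$. Every distilled set of size at most $d_\lambda^{\gamma(\beta)-\tau}$ has training loss at least $1-o(1)$. Some distilled set of size at most $d_\lambda^{\gamma(\beta)+\tau}$ has training loss $o(1)$. In particular, the smallest distilled set with training loss at most $U$ has size*
$$d_\lambda^{\,\gamma(\beta)+o(1)}.$$

*(iii) Replace each $z_i$ by $z_i^\circ=\sqrt{\beta d}\,z_i/|z_i|$, keeping $u_i$, $y_i$ and $\lambda$. Then $d_\lambda$ changes by a factor $1+o(1)$, and any fixed positive training loss is attained by a distilled set whose size does not depend on $d$.*

*Proof.* Put $\rho=\beta/(1+\beta)$ and $B=b/(1+b)$. The inequalities
$$\frac{1-\rho^2}2\le\log\frac1\rho\le\frac{1-\rho^2}{2\rho}$$
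give $\rho^2/2\le G(\beta)\le\rho/2$. Likewise, $B^2/2\le G(b)\le B/2$.

We also have $1+\beta<(1+b)^2$ and $\rho=B(1+b)^2/(1+b+b^2)\le4B/3$. Hence
$$2h\le\log(1+\beta)-\log(1+\rho)+\rho\le\log(1+\beta)+\frac{\rho^2}2<2\log(1+b)+B^2\le2\Lambda.\tag{10}$$
So $0<\gamma<1$. As $\beta\to0$, we have $h=O(\beta^2\log(1/\beta))$ and $\Lambda\sim\beta$. As $\beta\to\infty$, both are $\frac12\log\beta+O(1)$. By continuity, $\gamma$ takes every value in $(0,1)$.

Since $B/2<\log(1+B)$, we also obtain
$$\Lambda<\log(1+2b)=\tfrac12\log(1+4\beta).\tag{11}$$

**Proof of (i).** We first locate $\lambda$. Let $\mathcal K$ be the integral operator of $k$ under the law of $x$. Diagonalizing $\mathcal K$ gives
$$Q(\lambda)=\mathbb E\frac{\lambda}{\lambda+e^{-Y}}.$$
Here $e^{-Y}$ is an eigenvalue of $\mathcal K$, drawn with probability equal to the squared coefficient of $y$ on its eigenfunction. Since $\mathcal K$ is injective, $Y$ is finite. So $Q$ increases continuously and strictly from $0$ to $1$.

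Both $\mathcal K$ and the label function are tensor products over $u,z_1,\dots,z_d$. Thus $Y=Y_0+Y_1+\dots+Y_d$ with independent terms, and the law of $Y_0$ does not depend on $d$.

To find the law of $Y_1$, note that $z\mapsto z/\sqrt{1+b}$ sends $\mathcal N(0,\beta)$ to $\mathcal N(0,b)$. Apply Lemma 3 in one dimension with variance $b$. By (5), the eigenvalues are $B^j/(1+b)$, with eigenfunctions $\varphi_j(z/\sqrt{1+b})$. By (4),
$$Y_1=\log(1+b)+2N'\log(1/B),$$
where $N'$ is the variable of Section 3.2 for variance $b$. So $Y_1$ has mean $\Lambda$ and finite variance, and $(Y-d\Lambda)/\sqrt d$ is bounded in probability. The equation $Q(\lambda)=\varepsilon$ then forces
$$\log(1/\lambda)=d\Lambda+O(\sqrt d).$$

Next, the eigenvalues $\sigma_i$ of $\mathbf K/n$ sum to $1$, so
$$1\ge\lambda d_\lambda=\sum_i\frac{\sigma_i}{1+\sigma_i/\lambda}\ge1-\frac1\lambda\sum_i\sigma_i^2.\tag{12}$$
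With $z'$ an independent copy of $z$, inequality (11) gives
$$\mathbb E\sum_i\sigma_i^2\le\frac1n+\mathbb Ee^{-|z-z'|^2}=\frac1n+(1+4\beta)^{-d/2}\le\lambda e^{-\Omega(d)}.\tag{13}$$
By Markov's inequality, $d_\lambda=(1-o(1))/\lambda$.

Finally, let $\widehat Q=\widehat{\mathcal L}(f_\lambda)+\lambda\|f_\lambda\|_{\mathcal H}^2$. The empirical and population minimizers both lie in the ball $\|f\|_{\mathcal H}^2\le1/\lambda$. The sample means of $y\,k(x,\cdot)$ and of $k(x,\cdot)\otimes k(x,\cdot)$ have mean squared error at most $1/n$, in the $\mathcal H$-norm and the Hilbert–Schmidt norm respectively. So the supremum of $|\widehat{\mathcal L}-\mathcal L|$ over the ball has expectation at most
$$\big(2\lambda^{-1/2}+\lambda^{-1}\big)/\sqrt n=o(1).$$
Thus $\widehat Q=\varepsilon+o(1)$. The remaining claims follow from $2\widehat Q\le U\le12\widehat Q$ and $\widehat Q\ge\lambda/(\lambda+\max_i\sigma_i)$.

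**Proof of (ii).** Here $\mathcal R(t)=\Pr(\Theta>t)$. For $t=dh-d^{2/3}$, Chebyshev's inequality gives $\mathcal R(t)\to1$. By (10), $\Delta e^t\le e^{3d\Lambda}$. So $n\ge\lambda^{-40}$ meets the requirement of Theorem 4(ii) with $\eta=1/d$, for large $d$. If $m\le d_\lambda^{\gamma-\tau}$, then $me^{-t}\to0$, and the lower bound follows.

For $t=dh+d^{2/3}$, we have $\mathcal R(t)\to0$. Let $\delta\to0$ so slowly that $m_0(\delta)\delta^{-3}\le d$ for large $d$. Theorem 4(iii) gives a distilled set of size $e^{dh+o(d)}$ with expected training loss $o(1)$. Markov's inequality completes the proof.

**Proof of (iii).** Consider the event that $|z|$ and $|z'|$ are both within $1$ of $\sqrt{\beta d}$. It is independent of $(z^\circ,z'^\circ)$, and by the central limit theorem its probability is bounded away from zero. On this event,
$$|z-z'|^2\le|z^\circ-z'^\circ|^2+8\sqrt{\beta d}+4.$$
Hence $\mathbb Ee^{-|z^\circ-z'^\circ|^2}\le e^{O(\sqrt d)}(1+4\beta)^{-d/2}$. The conclusion of (13) therefore still holds, and (12) again gives $d_\lambda=(1-o(1))/\lambda$.

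On the other hand, $e^{\beta d/2}k(0,z^\circ)=1$. Take $g_0$ as in the definition of $m_0(\delta)$. The function $g_0(u)\,e^{\beta d/2}k(0,z)$ has $m_0(\delta)$ centers and equals $g_0(u_i)$ at each new data point. By the law of large numbers, its training loss is at most $\delta+o(1)$. ∎

**Table 1.** The exponent for $l=1.5$ and three cluster widths used in [1].

| $\sigma_x$ | $\beta$ | $h$ (rate of the optimal size) | $\Lambda$ (rate of $d_\lambda$) | $\gamma=h/\Lambda$ |
|---|---|---|---|---|
| 0.25 | 1/36 | 0.0030 | 0.0292 | 0.10 |
| 1.5 | 1 | 0.3749 | 0.6456 | 0.58 |
| 5.0 | 100/9 | 1.3797 | 1.7188 | 0.80 |

**Remark 12.** The other guarantee of [1] bounds the mean squared distance to $f_\lambda$ on the data by $8\lambda\|f_\lambda\|_{\mathcal H}^2$. By Cauchy–Schwarz, a predictor meeting it has training loss at most $9\widehat Q=9\varepsilon+o(1)$. It therefore also needs at least $d_\lambda^{\gamma-o(1)}$ points. We do not claim a matching upper bound for that guarantee.

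## 6 Conclusion

For the Gaussian kernel, the cost of distilling a Gaussian cluster is described by one explicit random variable. The same variable gives a lower bound for every data distribution with Gaussian input noise. On the high-dimensional two-cluster dataset, the bound $O(d_\lambda\log d_\lambda)$ of [1] improves to $d_\lambda^{\gamma+o(1)}$ and no further. The exponential cost there comes entirely from fluctuations in the length of the noise, which $d_\lambda$ does not detect.

The results concern squared loss, and the additive slack $\delta$ leaves very small losses unresolved. The polynomial sample size in Theorem 4(ii) is not optimized. Our construction uses nearly coincident points and so may need large labels. It remains open whether the exponent $\gamma$ can be attained with bounded labels, and whether the factor $m_0(\delta)$ in Theorem 4(iii) is necessary.
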